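# On Reducing Ranking to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking rule is a function of two objects, and its known risk bounds usually depend on the complexity of a family of such functions. We ask whether ranking is really harder than learning to compare objects with one fixed reference object, which is an ordinary regression problem. We prove that every regression algorithm can be converted into a ranking procedure whose root mean squared error is at most $\sqrt2$ times that of the algorithm, plus $O(n^{-1/3})$. Nothing is assumed about the algorithm or the distribution. The factor $\sqrt2$ is optimal, and with this factor so is the order of the remainder. As an application, we bound the excess convex risk by a multiple of the approximation error plus $O(n^{-2/(2+V)})$ whenever the one-variable sections of the ranking rules have entropy exponent $V\ge1$. For $V>2$ the minimizer of the empirical convex risk does not have this property.

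**Keywords:** convex risk, excess risk, metric entropy, oracle inequality, ranking, reduction

## 1. Introduction

In ranking, an object is described by a pair $Z=(X,Y)$ with an unknown distribution $P$. The vector $X\in\mathcal X\subset\mathbb R^d$ contains its features, and the number $Y$ determines its position in a linear ordering. Having seen the features and the ordering of a sample, we want to compare two new objects using only their features. Let $P^X$ be the distribution of $X$ and $P_x$ the conditional distribution of $Y$ given $X=x$. The natural target is the preference function

$$\rho(x,x')=\iint \operatorname{sign}(y-y')\,P_x(dy)\,P_{x'}(dy').$$

Its sign minimizes the probability of incorrect ranking (Clémençon et al., 2008). When there are no ties, $\rho$ also determines the minimizer of the convex risk

$$Q(f)=\mathbb E\,\psi[\operatorname{sign}(Y-Y')f(X,X')],$$

where $\psi$ is a convex loss and $(X',Y')$ is an independent copy of $Z$.

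Rejchel (2012) studied the minimizer of the empirical version of $Q$ over a convex family $\mathcal F$. He assumed entropy bounds of the orders $t^{-V_1}$ and $t^{-V_2}$. The first concerns the product of $P^X$ with an empirical measure, and the second the empirical measure of pairs. He obtained the rate $n^{-2/(2+V_1)}$ provided that $V_1,V_2<1$, a restriction that comes from a degenerate $U$-process. Both conditions and the restriction remain in the extension to nonconvex families by Zhou et al. (2023).

For an empirical measure concentrated at one point $x'$, the first condition concerns only the *sections* $f(\cdot,x')$, and $n^{-2/(2+V_1)}$ is the usual rate of regression on them. This suggests a question that need not mention entropy. **If the sections of $\rho$ can be learned, by whatever method, can $\rho$ be learned equally well?**

To make it precise, consider an oracle that can produce independent objects with any prescribed features $x'$. It draws $Y_1',\dots,Y_n'$ from $P_{x'}$ and labels the sample $Z_1,\dots,Z_n$ by

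$$\xi_i=\operatorname{sign}(Y_i-Y_i'),$$

breaking ties by fair coins. The pairs $(X_i,\xi_i)$ are iid with regression function $\rho(\cdot,x')$. The oracle passes them to a regression algorithm $\mathcal A$, which may also use $x'$ and returns a function $\mathcal A_{x'}(\xi):\mathcal X\to[-1,1]$. We suppress the dependence on $X_1,\dots,X_n$. The risk of the oracle is

$$R_n(\mathcal A)=\int \mathbb E\,\|\mathcal A_{x'}(\xi)-\rho(\cdot,x')\|^2\,P^X(dx').$$

Here and below, $\|\cdot\|$ is the norm of $\mathbb L^2(P^X)$ or, for functions of two variables, of $\mathbb L^2(P^X\otimes P^X)$.

An ordinary sample does not provide such labels. It typically contains each feature vector once, so all comparisons with $X_j$ involve the same value $Y_j$. Their regression function is $x\mapsto\int\operatorname{sign}(y-Y_j)P_x(dy)$, which can be very irregular even if $\rho$ is simple. For instance, $\rho=0$ whenever all $P_x$ are symmetric about zero. A section of $\rho$ appears only after averaging over $Y_j$, and nonlinear algorithms do not commute with averaging. Nevertheless, we construct from $3n$ ordinary observations an estimator such that

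$$\sqrt{\mathbb E\|\hat\rho-\rho\|^2}\le\sqrt{2R_n(\mathcal A)}+Cn^{-1/3}\tag{1}$$

for every $P$, and we show that both terms are sharp.

The closest earlier result known to us is due to Graham et al. (2021). They proved that a kernel smoother estimates a Hölder function from dyadic data at the rate corresponding to dimension $d$ rather than $2d$. Their estimator is linear in the responses, so the above difficulty does not arise. Livni and Mansour (2019) and Coregliano and Malliaris (2024) showed that the VC dimension of sections controls uniform convergence. For large families one can apply the estimators of Yang and Barron (1999) or Rakhlin et al. (2017) to disjoint pairs. The resulting bounds depend on the entropy in both variables, whose exponent for Hölder balls is twice that of the sections.

There are also reductions for binary $Y$, either to classification of pairs (Balcan et al., 2008) or to estimation of class probabilities (Kotłowski et al., 2011; Agarwal, 2014). In that case $\rho$ is a difference of two values of one regression function. No such representation exists for general $Y$.

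Section 2 builds the estimator in three steps (Sections 2.1–2.3). The main theorem and its applications are in Section 2.4. Section 3 contains the lower bounds.

## 2. Risk Bounds

Constants $C,c>0$ may change between occurrences and are universal unless stated otherwise. Algorithms, suprema and choices of nets are assumed to be measurable. For a random function $h$ of two variables we write $\|h\|_*=(\mathbb E\|h\|^2)^{1/2}$.

Our procedures use only the features and the ordering of the sample, with ties broken by independent uniform variables $U_i$. Almost surely this is the ordering of the variables $F(Y_i-)+U_i[F(Y_i)-F(Y_i-)]$, where $F$ is the distribution function of $Y$. Passing to these variables changes neither $\rho$, up to a null set, nor $R_n(\mathcal A)$. So in this section we may assume that **$Y$ is uniform on $(0,1)$**.

We need one classical fact about monotone functions. For every probability measure $\nu$, the nondecreasing functions $\mathbb R\to[-1,1]$ can be covered by $\exp(C/\varepsilon)$ brackets of $\mathbb L^2(\nu)$-size $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Take $\varepsilon=n^{-1/3}$ and $\nu$ uniform on $\{0,\dots,n+1\}$. We obtain a nonrandom family $\mathcal B$ of pairs of sequences $(l,u)$ with

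$$\ln|\mathcal B|\le Cn^{1/3},\qquad \sum_{k=0}^{n+1}(u_k-l_k)^2\le3n^{1/3},\tag{2}$$

such that every nondecreasing $a\in[-1,1]^{n+2}$ satisfies $l\le a\le u$ for one of the pairs. We replace $l$ and $u$ by the infimum and the supremum of the sequences that they enclose. Both are then nondecreasing and take values in $[-1,1]$.

The sample is divided into three blocks of size $n$. The first produces a finite list of candidates for each section. The other two serve to project, approximately, first in one variable and then in the other.

### 2.1 Approximate Projections

If $b$ is the projection of $a$ onto a convex set containing $g$, then $\langle a-b,g-b\rangle\le0$. An approximate form of this inequality is the source of the factor $\sqrt2$.

**Lemma 1** *Let $a,b,g$ be elements of a Hilbert space and let $\tau\ge0$ satisfy*

$$\langle a-b,g-b\rangle\le\tau\,(\|a-b\|+\|g-b\|)+\tau^2.\tag{3}$$

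*Then for every element $r$*

$$\|b-r\|\le\sqrt{\|a-r\|^2+\|g-r\|^2}+3\tau .$$

**Proof** Put $o=(a+g)/2$, $s=\|a-g\|/2$ and $v=\|b-o\|$. The left side of (3) equals $v^2-s^2$, and the right side is at most $2\tau(v+s)+\tau^2$. Hence $(v-\tau)^2\le(s+\tau)^2+\tau^2$, so $v\le s+3\tau$. Therefore

$$\|b-r\|\le\|o-r\|+s+3\tau\le\sqrt{2\|o-r\|^2+2s^2}+3\tau,$$

and the parallelogram law gives the claim. ∎

The next lemma constructs approximate projections for many regression problems at once, while preserving all convex constraints between their responses. Its proof adapts defensive forecasting for several loss functions (Chernov and Vovk, 2009). It uses the product weights of Cesa-Bianchi et al. (2007), mixed over learning rates as in Koolen and van Erven (2015).

**Lemma 2** *Let $(X_t,W_t)$, $t\le n$, be iid, where $W_t$ belongs to a known compact convex set $\mathcal K\subset[-1,1]^J$. Put $m(x)=\mathbb E(W_1\mid X_1=x)$. Let $\mathcal D$ be a set of $M$ functions $\mathcal X\to[-1,1]$. There exist an estimator $\hat m:\mathcal X\to\mathcal K$ and a random variable $\tau\ge0$ with $\mathbb E\tau^2\le C\ln(2nJM)/n$ such that for all $j\le J$ and $g\in\mathcal D$*

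$$\langle m_j-\hat m_j,\,g-\hat m_j\rangle\le\tau\|g-\hat m_j\|+\tau^2.\tag{4}$$

**Proof** Consider the $N=nJM$ indices $i=(j,g,\lambda)$, where $8\lambda\in\{1/n,2/n,\dots,1\}$, and put $w_0(i)=1$. For $t=1,\dots,n$ define

$$m_t(x)=\arg\min_{v\in\mathcal K}\sum_{i=(j,g,\lambda)}w_{t-1}(i)\,\lambda\,[v_j-g(x)]^2,$$

$$z_t(i)=[W_{t,j}-m_{t,j}(X_t)]\,[g(X_t)-m_{t,j}(X_t)],\qquad w_t(i)=w_{t-1}(i)\,[1+\lambda z_t(i)].$$

Since $|\lambda z_t(i)|\le1/2$, the weights are positive and the minimizer is unique. Its optimality in the direction of $W_t\in\mathcal K$ means that $\sum_iw_{t-1}(i)\lambda z_t(i)\le0$. Thus the total weight never increases, and $w_n(i)\le N$ for every $i$.

For $h\in\mathbb L^2(P^X)$ let

$$\Gamma_i(h)=\lambda\langle m_j-h,g-h\rangle-8\lambda^2\|g-h\|^2.$$

Given the past, $z_t(i)$ has mean $\langle m_j-m_{t,j},g-m_{t,j}\rangle$ and second moment at most $4\|g-m_{t,j}\|^2$. We have $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$. Hence the conditional expectation of $[1+\lambda z_t(i)]^{-1}$ is at most $\exp[-\Gamma_i(m_{t,j})]$. Iterating, we obtain

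$$\mathbb E\exp\Big[\sum_t\Gamma_i(m_{t,j})\Big]\le N\,\mathbb E\,\frac{\exp[\sum_t\Gamma_i(m_{t,j})]}{w_n(i)}\le N.$$

The functional $\Gamma_i$ is convex because $8\lambda\le1$. So the average $\hat m=\frac1n\sum_tm_t$ satisfies $\mathbb E\exp[n\Gamma_i(\hat m_j)]\le N$. Put $\sigma^2=\max\{1/n,\max_i\Gamma_i(\hat m_j)\}$. Then $\mathbb Ee^{n\sigma^2}\le e+N^2$, and Jensen's inequality gives $\mathbb E\sigma^2\le\ln(e+N^2)/n$.

Write $v=\|g-\hat m_j\|\le2$. For each $\theta\in\{1/n,\dots,1\}$, the left side of (4) is at most $\theta v^2+8\sigma^2/\theta$. If $v\le\sigma$, then $\theta=1$ gives the bound $9\sigma^2$. Otherwise $\theta=\lceil n\sigma/v\rceil/n$ lies between $\sigma/v$ and $3\sigma/v$ and gives the bound $11\sigma v$. We take $\tau=11\sigma$. ∎

### 2.2 From Sections to Pairs

For a bounded function $\varphi$ put $T\varphi(x)=\int\varphi\,dP_x$. The linear ordering of objects enters through the identity

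$$\rho(\cdot,x')=T\varphi_{x'},\qquad \varphi_{x'}(y)=\int\operatorname{sign}(y-y')\,P_{x'}(dy'),\tag{5}$$

in which the unknown function $\varphi_{x'}$ is nondecreasing.

In general $P_x$ cannot be estimated. We construct instead a substitute that passes all tests (3) associated with monotone functions, in the spirit of outcome indistinguishability (Dwork et al., 2021).

By a *dictionary* we mean a nonempty set of at most $M$ functions $\mathcal X\to[-1,1]$. It may depend on the first block and on auxiliary randomness. Denote

$$\delta^2=\frac{n^{1/3}+\ln M}{n}.$$

Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered values in the first block, and set $Y_{(0)}=0$ and $Y_{(n+1)}=1$.

**Lemma 3** *Given a dictionary $\mathcal D$, one can construct from the first two blocks probability distributions $\hat P_x$ on $\{Y_{(1)},\dots,Y_{(n+1)}\}$ with the following property. Put $\hat T\varphi(x)=\int\varphi\,d\hat P_x$. There is a random variable $\tau$ with $\mathbb E\tau^2\le C\delta^2$ such that (3) holds for $a=T\varphi$ and $b=\hat T\varphi$, simultaneously for all $g\in\mathcal D$ and all nondecreasing $\varphi:\mathbb R\to[-1,1]$.*

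**Proof** Let $I_k=(Y_{(k)},Y_{(k+1)}]$ for $k=0,\dots,n$. For $\beta=(l,u)\in\mathcal B$ define two step functions by

$$\ell_\beta=l_k,\qquad \zeta_\beta=\zeta_{\beta,k}:=\tfrac12(u_{k+1}-l_k)\qquad\text{on } I_k.$$

For a nondecreasing $\varphi$, choose a bracket $\beta$ that contains the sequence $\varphi(Y_{(k)})$. Then

$$0\le\varphi-\ell_\beta\le2\zeta_\beta\quad\text{on }(0,1].\tag{6}$$

First we bound $\eta^2=\max_\beta\int_0^1\zeta_\beta^2$. We have $0\le\zeta_\beta\le1$. Moreover, $\sum_k(u_{k+1}-u_k)^2\le4$, so (2) gives $\sum_k\zeta_{\beta,k}^2\le4n^{1/3}$. The lengths $|I_k|$ are jointly distributed as $E_k/\sum_jE_j$, where $E_0,\dots,E_n$ are independent standard exponential variables. The sum has mean $n+1$ and is independent of these ratios. By Jensen's inequality,

$$\mathbb E\exp\Big(\frac{n+1}2\int_0^1\zeta_\beta^2\Big)\le\mathbb E\exp\Big(\frac12\sum_kE_k\zeta_{\beta,k}^2\Big)=\prod_k\Big(1-\frac{\zeta_{\beta,k}^2}2\Big)^{-1}\le e^{4n^{1/3}}.$$

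Summing over $\beta$ and using Jensen's inequality again, we get $\mathbb E\eta^2\le Cn^{-2/3}$. Note also that $\|T\zeta_\beta\|\le\eta$.

Now condition on the first block and on $\mathcal D$. Apply Lemma 2 to the second block, with the set $\mathcal D\cup\{0\}$ and the responses

$$W(Y)=(\ell_\beta(Y),\zeta_\beta(Y))_{\beta\in\mathcal B}.$$

As $\mathcal K$ take the convex hull of $W(Y_{(1)}),\dots,W(Y_{(n+1)})$. Let $\hat P_x$ be the vector of convex weights of least Euclidean norm that represents $\hat m(x)$. Then (4) holds for the pairs $(T\ell_\beta,\hat T\ell_\beta)$ and $(T\zeta_\beta,\hat T\zeta_\beta)$, with a variable $\tau_0$ such that $\mathbb E\tau_0^2\le C\delta^2$.

For $\zeta_\beta$ and $g=0$, inequality (4) gives

$$\|\hat T\zeta_\beta\|^2\le(\eta+\tau_0)\|\hat T\zeta_\beta\|+\tau_0^2,$$

so $\|\hat T\zeta_\beta\|\le\eta+2\tau_0$. Both $T$ and $\hat T$ preserve pointwise inequalities. Hence (6) implies

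$$\|T\varphi-T\ell_\beta\|\le\omega,\qquad\|\hat T\varphi-\hat T\ell_\beta\|\le\omega,\qquad\text{where }\omega=2\eta+4\tau_0.$$

Let $A=T\varphi-\hat T\varphi$ and $G=g-\hat T\varphi$. Let $A_\beta,G_\beta$ be the same expressions with $\ell_\beta$ in place of $\varphi$. Then

$$\begin{aligned}\langle A,G\rangle&=\langle A_\beta,G_\beta\rangle+\langle A,G-G_\beta\rangle+\langle A-A_\beta,G_\beta\rangle\\&\le(\tau_0+2\omega)(\|G\|+\omega)+\tau_0^2+\omega\|A\|.\end{aligned}$$

This yields (3) with $\tau=3\omega$. ∎

We can now estimate $\rho$ while paying only for the size of a dictionary for one section.

**Theorem 4** *Let a dictionary $\mathcal D_{x'}$ be given for every $x'\in\mathcal X$, and put*

$$\Delta^2=\int\mathbb E\min_{g\in\mathcal D_{x'}}\|g-\rho(\cdot,x')\|^2\,P^X(dx').$$

*There is an antisymmetric estimator $\hat\rho$, based on the three blocks, such that for every $P$*

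$$\|\hat\rho-\rho\|_*\le\sqrt2\,\Delta+C\delta .$$

*If the dictionary does not depend on $x'$, then two blocks suffice and one can take*

$$\hat\rho(x,x')=\iint\operatorname{sign}(y-y')\,\hat P_x(dy)\,\hat P_{x'}(dy').\tag{7}$$

**Proof** Apply Lemma 3 to each $\mathcal D_{x'}$ and denote the results by $\hat P^{x'}_x$ and $\hat T^{x'}$. Consider the unobservable function

$$\tilde\rho(\cdot,x')=\hat T^{x'}\varphi_{x'}.$$

By (5) and Lemma 1 with $a=r=\rho(\cdot,x')$,

$$\|\tilde\rho(\cdot,x')-\rho(\cdot,x')\|\le\min_{g\in\mathcal D_{x'}}\|g-\rho(\cdot,x')\|+3\tau_{x'},$$

where $\mathbb E\tau_{x'}^2\le C\delta^2$. Minkowski's inequality gives

$$\|\tilde\rho-\rho\|_*\le\Delta+C\delta.\tag{8}$$

Next fix $x$, and assign to each object $(X_t,Y_t)$ of the third block the response

$$W_t^x=\int\operatorname{sign}(y-Y_t)\,\hat P_x^{X_t}(dy).$$

It can be computed from the features and the ordering. Given the first two blocks and the dictionaries, the pairs $(X_t,W_t^x)$ are iid. By Fubini's theorem their regression function is exactly $\tilde\rho(x,\cdot)$.

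Apply Lemma 2 to these pairs with $J=1$, $\mathcal K=[-1,1]$ and the set $-\mathcal D_x$. Call the result $\hat\rho(x,\cdot)$. Lemma 1 with $a=\tilde\rho(x,\cdot)$ and $r=\rho(x,\cdot)=-\rho(\cdot,x)$ shows that

$$\|\hat\rho(x,\cdot)-\rho(x,\cdot)\|\le\Big(\|\tilde\rho(x,\cdot)-\rho(x,\cdot)\|^2+\min_{g\in\mathcal D_x}\|g-\rho(\cdot,x)\|^2\Big)^{1/2}+3\tau_x',\tag{9}$$

where $\mathbb E(\tau_x')^2\le C\delta^2$. From (8), (9) and Minkowski's inequality,

$$\|\hat\rho-\rho\|_*\le\sqrt{(\Delta+C\delta)^2+\Delta^2}+C\delta\le\sqrt2\,\Delta+2C\delta.$$

Replacing $\hat\rho$ by its antisymmetric part does not increase the error.

Finally, suppose that the dictionary is common, so that $\hat P_x^{x'}=\hat P_x$, and define $\hat\rho$ by (7). The function $\hat\varphi_x(y')=\int\operatorname{sign}(y'-y)\hat P_x(dy)$ is nondecreasing, and

$$T\hat\varphi_x=-\tilde\rho(x,\cdot),\qquad\hat T\hat\varphi_x=-\hat\rho(x,\cdot).$$

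Lemma 3 holds for all nondecreasing functions simultaneously, so it applies to the random function $\hat\varphi_x$. Lemma 1 with $r=\rho(\cdot,x)$ then gives (9) again. ∎

### 2.3 Guessing the Labels

To build dictionaries from an arbitrary algorithm, we would like to give it the oracle's labels. Arrange the first block by increasing $Y$. By (5), these labels are then conditionally independent signs with nondecreasing means. The means are unknown. Approximating them is not enough by itself, because the algorithm need not be stable. We use instead a single distribution that gives substantial mass to every event that is likely for the oracle. The order $n^{1/3}$ below is familiar from online isotonic regression (Kotłowski et al., 2016).

For $a\in[-1,1]^n$ let $\Pi_a$ be the distribution of $n$ independent signs with means $a_1,\dots,a_n$.

**Lemma 5** *There is a distribution $\Pi$ on $\{-1,1\}^n$ such that for every nondecreasing $a$ and every $B\subset\{-1,1\}^n$*

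$$\Pi(B)\ge e^{-C_1n^{1/3}}\,\Pi_a(B)^2,$$

*where $C_1$ is a universal constant.*

**Proof** Write $p_k=(1+a_k)/2=\sin^2\theta_k$, where the sequence $\theta_k\in[0,\pi/2]$ is nondecreasing. Transfer the brackets of $\mathcal B$ to $[0,\pi/2]$ by the increasing affine map. This preserves (2). For a bracket $\beta=(l,u)$ put $s_k=\sin u_k$ and $c_k=\cos l_k$. Let $\Pi^\beta$ be the product distribution under which the $k$-th sign equals $1$ with probability

$$q_k=\frac{s_k^2}{s_k^2+c_k^2}.$$

Define $\Pi$ as the average of $\Pi^\beta$ over $\mathcal B$.

Choose $\beta$ with $l_k\le\theta_k\le u_k$ for $k=1,\dots,n$. If $s_kc_k=0$, then $p_k=q_k$ and we put $\chi_k^2=0$. Otherwise, since $\sin\theta_k\le s_k$ and $\cos\theta_k\le c_k$,

$$\chi_k^2:=\frac{(p_k-q_k)^2}{q_k(1-q_k)}=\frac{(c_k^2\sin^2\theta_k-s_k^2\cos^2\theta_k)^2}{s_k^2c_k^2}\le4(c_k\sin\theta_k-s_k\cos\theta_k)^2.$$

The expression in the last parentheses equals $(c_k-\cos\theta_k)\sin\theta_k-(s_k-\sin\theta_k)\cos\theta_k$. Thus $\chi_k^2\le4(u_k-l_k)^2$. The Cauchy–Schwarz inequality and (2) give

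$$\Pi_a(B)^2\le\Pi^\beta(B)\prod_k(1+\chi_k^2)\le|\mathcal B|\,e^{12n^{1/3}}\,\Pi(B).\qquad∎$$

### 2.4 Main Result and Examples

Lemma 5 supplies the dictionaries that Theorem 4 requires.

**Theorem 6** *For every $n$ and every regression algorithm $\mathcal A$ there is a randomized antisymmetric estimator $\hat\rho$, which uses only the features and the ordering of $3n$ objects, such that for every distribution $P$*

$$\sqrt{\mathbb E\|\hat\rho-\rho\|^2}\le\sqrt{2R_n(\mathcal A)}+Cn^{-1/3}.$$

*The constant $C$ is universal. If $\mathcal A$ does not use $x'$, then $2n$ objects suffice and $\hat\rho$ has the form (7).*

**Remark 7** *An estimator of the form (7) is itself a preference function, so its pairwise predictions come from one random linear ordering. The reduction is statistical rather than computational, since it calls $\mathcal A$ up to $\exp(Cn^{1/3})$ times.*

**Proof** Draw $M=\lceil(n+1)^3e^{C_1n^{1/3}}\rceil$ independent vectors $\xi^1,\dots,\xi^M$ from $\Pi$. Regard the $k$-th coordinate of each vector as the label of the object of rank $k$ in the first block. Put

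$$\mathcal D_{x'}=\{\mathcal A_{x'}(\xi^1),\dots,\mathcal A_{x'}(\xi^M)\}.$$

Fix $x'$ and the first block. The oracle's labels have conditional distribution $\Pi_a$ with $a_k=\varphi_{x'}(Y_{(k)})$. Let

$$L(\xi)=\|\mathcal A_{x'}(\xi)-\rho(\cdot,x')\|^2\in[0,4],$$

and let $\bar L$ be its mean under $\Pi_a$. By Markov's inequality, the set $B=\{L\le\bar L+4/n\}$ has $\Pi_a(B)\ge1/(n+1)$. Lemma 5 gives $M\,\Pi(B)\ge n+1$. So all the vectors $\xi^i$ miss $B$ with probability at most $e^{-n-1}$, and the conditional expectation of $\min_iL(\xi^i)$ is at most $\bar L+8/n$.

Averaging over the first block and $x'$ gives $\Delta^2\le R_n(\mathcal A)+8/n$. Since $\ln M\le Cn^{1/3}$, Theorem 4 completes the proof. ∎

**Example 1** *Fix $P^X$ and any class $\mathcal G$ of functions $\mathcal X\to[-1,1]$. Let $r_n(\mathcal G)$ be the minimax squared risk of regression over $\mathcal G$ with labels $\pm1$. Consider all distributions whose sections belong to $\mathcal G$. By Theorem 6, the minimax squared risk of estimating $\rho$ from $2n$ objects is at most*

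$$\big(\sqrt{2r_n(\mathcal G)}+Cn^{-1/3}\big)^2.$$

*No convexity or entropy condition is needed.*

*Conversely, ranking contains regression. If $Y\in\{0,1\}$ has regression function $\eta$, then $\rho(x,x')=\eta(x)-\eta(x')$. Given $\hat\rho$ and the mean $\bar Y$ of $N$ responses, the function $\bar Y+\int\hat\rho(\cdot,x')P^X(dx')$ estimates $\eta$ with root mean squared error at most $\|\hat\rho-\rho\|_*+N^{-1/2}$.*

**Example 2** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Suppose that a comparison with $x'$ depends on only $k$ linear combinations of the features:*

$$\rho(x,x')=h_{x'}(B_{x'}x).$$

*Here $h_{x'}$ is $1$-Lipschitz and bounded by $1$, and $B_{x'}$ is a $k\times d$ matrix of operator norm at most $1$. Both are unknown and may vary with $x'$. These sections have a common $t$-net in the supremum norm with $\ln M\le C_k[t^{-k}+d\ln(2/t)]$. With $t=n^{-1/(2+k)}$, Theorem 4 gives*

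$$\mathbb E\|\hat\rho-\rho\|^2\le C_k\Big(n^{-2/(2+k)}+\frac{d\ln(2n)}n\Big).$$

*The rate based on Lipschitz smoothness alone is $n^{-2/(2+d)}$.*

We now return to the convex risk. Suppose that there are no ties, and that $\psi\ge0$ is twice continuously differentiable with $\psi'<0<\psi''$. The exponential and logistic losses qualify. Let $Q^*$ be the infimum of $Q$ over all measurable rules. Let $\mathcal F$ be a family of rules bounded by $A_1$, not necessarily convex, and put $\mathcal F_{x'}=\{f(\cdot,x'):f\in\mathcal F\}$. Covering numbers are denoted by $N(t,\cdot,\cdot)$.

**Assumption S** There are $D>0$ and $V\ge1$ such that for all $x'\in\mathcal X$, all finitely supported probability measures $\nu$ and all $t\in(0,1]$

$$\ln N(t,\mathcal F_{x'},\mathbb L^2(\nu))\le Dt^{-V}.$$

**Corollary 8** *Under Assumption S there is a ranking rule $\hat f$, based on $3n$ objects, such that for every $P$ without ties*

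$$\mathbb EQ(\hat f)-Q^*\le C\Big[\inf_{f\in\mathcal F}Q(f)-Q^*+n^{-2/(2+V)}\Big],$$

*where $C$ depends only on $\psi,A_1,D,V$.*

**Remark 9** *If $P^X$ is known, it suffices to assume the entropy bound for $\nu=P^X$. This is the first entropy condition of Rejchel (2012) for a one-point empirical measure, and no second condition is needed. Unlike his bound, ours contains a multiple of the approximation error. For $V<1$ our argument gives only $n^{-2/3}$. For $V\ge1$ the exponent is optimal by the converse in Example 1 and inequality (10) below. Indeed, $n^{-2/(2+V)}$ is the minimax rate for class probabilities in a Hölder ball of smoothness $d/V$ (Yang, 1999).*

**Proof** Constants in this proof may depend on $\psi,A_1,D,V$. Put

$$q_r(t)=\tfrac{1+r}2\psi(t)+\tfrac{1-r}2\psi(-t),$$

so that $Q(f)=\mathbb E\,q_{\rho(X,X')}(f(X,X'))$. We have $q_r'(t)=w(t)[\Lambda(t)-r]$, where

$$w(t)=-\frac{\psi'(t)+\psi'(-t)}2>0,\qquad\Lambda(t)=\frac{\psi'(-t)-\psi'(t)}{\psi'(t)+\psi'(-t)}\in(-1,1).$$

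Let $K$ bound $|q_r'|$ and $q_r''$ on $[-A_1-1,A_1+1]$ for all $|r|\le1$. For $|t|\le A_1$, the step from $t$ to $t-q_r'(t)/K$ decreases $q_r$ by at least $q_r'(t)^2/(2K)$. So every rule bounded by $A_1$ satisfies

$$\|\Lambda\circ f-\rho\|^2\le C[Q(f)-Q^*].\tag{10}$$

Let $t_n=n^{-1/(2+V)}$, and let $\|\cdot\|_n$ be the empirical norm of the first block. Choose a minimal $t_n$-net of $\mathcal F_{x'}$ in this norm, and let $\mathcal D_{x'}$ be its image under $\Lambda$. Then $\delta\le Ct_n$, because $V\ge1$.

By Györfi et al. (2002, Theorem 11.2), every class $\mathcal H$ bounded by $b$ satisfies

$$\mathbb P\Big(\sup_{h\in\mathcal H}(\|h\|-2\|h\|_n)>\varepsilon\Big)\le3\sup_\nu N\Big(\frac{\sqrt2\,\varepsilon}{24},\mathcal H,\mathbb L^2(\nu)\Big)\exp\Big(-\frac{n\varepsilon^2}{288b^2}\Big),$$

where $\nu$ ranges over empirical measures of $2n$ points. For $\mathcal H=\mathcal F_{x'}-\mathcal F_{x'}$ and $\varepsilon\ge t_n$, the right side is at most $3\exp(Cnt_n^2-cn\varepsilon^2)$. Hence the supremum on the left has second moment at most $Ct_n^2$. Since $\Lambda$ is Lipschitz on $[-A_1,A_1]$, it follows that

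$$\Delta\le\|\Lambda\circ f-\rho\|+Ct_n\quad\text{for every }f\in\mathcal F.\tag{11}$$

If $P^X$ is known, a net in $\mathbb L^2(P^X)$ gives (11) directly.

Take $\hat\rho$ from Theorem 4, and let $\hat f(x,x')$ minimize $q_{\hat\rho(x,x')}$ over $[-A_1,A_1]$. On this interval $q_{\hat\rho}$ is strongly convex, and $q_\rho-q_{\hat\rho}$ has Lipschitz constant at most $C|\hat\rho-\rho|$. So for $f\in\mathcal F$ we have, pointwise,

$$q_\rho(\hat f)-q_\rho(f)\le-c(\hat f-f)^2+C|\hat\rho-\rho|\,|\hat f-f|\le C'(\hat\rho-\rho)^2.$$

Thus $\mathbb EQ(\hat f)\le Q(f)+C\|\hat\rho-\rho\|_*^2$. Theorem 4, (10) and (11) give the claim. ∎

## 3. Lower Bounds

We first show that neither term in (1) can be improved while the other is kept. This holds even for estimators that observe the values $Y_i$. We take $\mathcal X=\mathbb R$.

**Theorem 10**

*(a) Let $\mathcal A$ return the mean of its labels. For all $n,N$ and $b\in(0,1]$ there is a family of distributions on which $R_n(\mathcal A)\le b^2/4+1/n$, while every estimator based on $N$ objects satisfies $\sup_P\mathbb E\|\hat\rho-\rho\|^2\ge b^2/2$.*

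*(b) For every integer $k\ge1$ there is $c_k>0$ with the following property. For all sufficiently large $n$ there is an algorithm $\mathcal A$ such that every estimator based on $N=kn$ objects satisfies*

$$\sup_P\Big[\sqrt{\mathbb E\|\hat\rho-\rho\|^2}-\sqrt{2R_n(\mathcal A)}\Big]\ge c_kn^{-1/3}.$$

**Remark 11** *Part (b) concerns the optimal factor $\sqrt2$. We do not know whether a larger constant factor allows a smaller remainder.*

**Proof** (a) Let $X$ be uniform on $K$ points. Let $Y\in\{0,1\}$ with $P_x(Y=1)=(1+b\sigma_x)/2$, where $\sigma_x=\pm1$. Then $\rho(x,x')=b(\sigma_x-\sigma_{x'})/2$. Each section has variance at most $b^2/4$, which gives the bound on $R_n(\mathcal A)$.

Draw the $\sigma_x$ as independent fair signs. With probability at least $1-(2N+1)/K$, two new feature values are distinct and absent from the sample. The posterior variance of $\rho$ at such a pair is $b^2/2$. We include all $K$ in the family and let $K\to\infty$.

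(b) We hide about $n^{1/3}$ signs in the conditional distributions. They can be read from repeated draws at one point, but not from single draws at different points.

*The distributions.* Let $L$ be a large constant depending on $k$, and let $n\ge8L$. Put

$$m=\lfloor(n/L)^{1/3}\rfloor,\qquad h^2=\frac1{8\pi^2m^2},\qquad\gamma^2=\frac m{2N}.$$

Then $m\ge2$ and

$$\frac{\pi^2}{2kL}\le\frac{\gamma^2}{h^2}\le\frac{4\pi^2}{kL},\tag{12}$$

so we may assume that $\gamma\le h\le1/2$. For $\theta\in\{-1,1\}^m$ with $\theta_1=1$ define

$$H_\theta(t)=\theta_j\frac{\sin(2\pi mt)}{2\pi m}\qquad\text{for } t\in J_j=\Big[\frac{j-1}m,\frac jm\Big),$$

and put $H_\theta(1)=0$. Both $t+H_\theta(t)$ and $t-H_\theta(t)$ are distribution functions on $[0,1]$. Moreover,

$$\int H_\theta\,dt=\int t\,dH_\theta=\int H_\theta\,dH_\theta=0,\qquad\int H_\theta^2\,dt=h^2.$$

Take a large finite set $E$ disjoint from $[0,1]$, divided into $m$ groups of equal size. Let $j(x)$ be the group of $x\in E$, and attach a sign $\sigma_x$ to each $x\in E$.

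With probability $1/2$, let $X$ be uniform on $[0,1)$ and $Y=X$. Otherwise let $X$ be uniform on $E$. Given $X=x\in E$, with probability $1/2$ the variable $Y$ is drawn from the distribution function $t+\sigma_xH_\theta(t)$. It equals $3$ with probability $(1+\gamma\theta_{j(x)})/4$ and $2$ with probability $(1-\gamma\theta_{j(x)})/4$. For $t,t'\in[0,1)$ and $x,x'\in E$, the above identities give

$$\rho(t,t')=\operatorname{sign}(t-t'),\qquad\rho(x,t)=1-t-\sigma_xH_\theta(t),\qquad\rho(x,x')=\frac\gamma8\big(\theta_{j(x)}-\theta_{j(x')}\big).\tag{13}$$

*The risk of the oracle.* For a reference point $t\in[0,1)$, the algorithm returns $\operatorname{sign}(\cdot-t)$ on $[0,1)$ and $1-t$ on $E$. These reference points contribute $h^2/4$ to $R_n(\mathcal A)$.

For a reference point $x'\in E$, it estimates $s_j=\sigma_{x'}\theta_j$ by the sign $\hat s_j$ of

$$\frac1n\sum_{i=1}^n\mathbb I(X_i\in J_j)\,(\xi_i+1-X_i)\sin(2\pi mX_i).$$

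The summands are bounded by $2$, have mean $s_j/(8\pi m^2)$, and have second moment at most $2/m$. Bernstein's inequality gives $\mathbb P(\hat s_j\ne s_j)\le e^{-cn/m^3}\le e^{-cL}$. In the formula for $\rho(\cdot,x')$ that follows from (13), the algorithm substitutes $\hat s_j$ for $s_j$ and $\hat s_1\hat s_j$ for $\theta_j$. It then truncates the result to $[-1,1]$. For all $\theta$ and $\sigma$ we obtain

$$2R_n(\mathcal A)\le h^2/2+Ce^{-cL}h^2.\tag{14}$$

*The risk of an estimator.* Draw $\theta_2,\dots,\theta_m$ and all $\sigma_x$ as independent fair signs. If $x\in E$ is absent from the sample, then the posterior variance of $\rho(x,t)$ is $H_\theta(t)^2$, which does not depend on $\theta$. So the pairs $(x,t)$ and $(t,x)$ together contribute at least $(1-N/|E|)h^2/2$ to the Bayes risk.

Let $\Omega$ be the event that no point of $E$ occurs twice in the sample. For large $|E|$ we have $\mathbb P(\Omega)\ge3/4$. On $\Omega$, averaging over $\sigma$ makes the responses in $[0,1]$ at points of $E$ independent and uniform, whatever $\theta$ is. Hence the $\theta_j$ are independent under the posterior. The posterior of $\theta_j$ depends only on the $N_j$ responses from group $j$ that belong to $\{2,3\}$, and $\mathbb EN_j=N/(4m)$.

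Condition on the features and on which responses exceed $1$. For $j\ge2$, the Kullback–Leibler divergence between the laws of these $N_j$ responses under $\theta_j=1$ and $\theta_j=-1$ is at most $3N_j\gamma^2$. The expected squared posterior mean of a fair sign is at most the total variation distance between the two laws. By Pinsker's and Jensen's inequalities,

$$\mathbb E[\mathbb I_\Omega\operatorname{Var}(\theta_j\mid\text{sample})]\ge\mathbb P(\Omega)-\sqrt{\tfrac32\gamma^2\,\mathbb EN_j}\ge\frac14.$$

By (13), the pairs in $E\times E$ therefore contribute at least

$$\frac14\cdot\frac{\gamma^2}{64}\cdot\frac{2(m-1)^2}{m^2}\cdot\frac14\ge\frac{\gamma^2}{2048}.$$

For sufficiently large $|E|$, the Bayes risk is thus at least $h^2/2+c_0\gamma^2$, where $c_0=1/4096$.

By (12), we can fix $L$ so large that the right side of (14) is at most $h^2/2+c_0\gamma^2/2$. The difference between the square roots of these two bounds is at least $c_0\gamma^2/(4h)$. By (12) again, this is at least $c_kn^{-1/3}$. ∎

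Finally, we show that the estimator in Corollary 8 cannot be replaced by a minimizer $f_n$ of the empirical convex risk

$$Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\psi[\operatorname{sign}(Y_i-Y_j)f(X_i,X_j)].$$

The underlying phenomenon was found for minimum contrast estimators by Birgé and Massart (1993).

**Proposition 12** *Let $\psi$ be as in Corollary 8 and let $V>2$. There is a bounded convex family $\mathcal F$ satisfying Assumption S with the following property. For all large $n$ there is a distribution without ties for which $\min_{\mathcal F}Q=Q^*$ and*

$$\mathbb EQ(f_n)-Q^*\ge c\,n^{-1/V}.$$

*The constant $c$ depends only on $\psi$ and $V$.*

**Proof** Let $\mathcal X=\{0,1,2,\dots\}$ and $a_x=x^{-1/V}/4$ for $x\ge1$. Let $\mathcal F$ consist of the rules

$$f(x,0)=-f(0,x)=s+g(x)\quad(x\ge1),\qquad0\le s\le1,\qquad|g(x)|\le\min(a_x,s\sqrt{a_x}),$$

which vanish on all other pairs. This family is convex. Discretizing $s$ and the coordinates with $a_x\ge t/4$ shows that its $t$-entropy in the supremum norm is $O(t^{-V})$.

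Let $X=0$ with probability $1/2$, and otherwise let $X$ be uniform on $\{n+1,\dots,2n\}$. Let $Y$ be continuous and independent of $X$. Then $f=0$ attains $Q^*=\psi(0)$. Put $a=a_{2n}$, so that $a\le a_x\le2a$ for $n<x\le2n$, and define

$$S_x=\frac2{n(n-1)}\sum_{i:X_i=x}\ \sum_{j:X_j=0}\operatorname{sign}(Y_i-Y_j).$$

By Taylor's formula,

$$0\le Q_n(f)-\psi(0)-\psi'(0)\sum_xS_x[s+g(x)]\le Cs^2.\tag{15}$$

We always have $\sum_x|S_x|\le1$. Each $x\in\{n+1,\dots,2n\}$ occurs exactly once with probability bounded below. Its rank among the objects with feature $0$ is then uniform, so $\mathbb E\sum_x|S_x|\ge c$. Moreover, $\sum_xS_x$ is a centered $U$-statistic with variance $O(1/n)$. Therefore, with probability bounded below,

$$\sum_x|S_x|\ge c\qquad\text{and}\qquad\Big|\sum_xS_x\Big|\le Cn^{-1/2}=o(\sqrt a).$$

On this event, take $s=\varepsilon\sqrt a$ and $g(x)=\varepsilon a\operatorname{sign}(S_x)$ with a small constant $\varepsilon>0$. The upper bound in (15) gives $Q_n(f)\le\psi(0)-ca$. The lower bound in (15) gives $Q_n(f)\ge\psi(0)-Cs\sqrt a$ for every $f\in\mathcal F$. Hence $f_n$ has $s\ge c\sqrt a$. Since $|g|\le s/2$, strong convexity yields $Q(f_n)-Q^*\ge ca$ on this event. Outside it the excess risk is nonnegative. ∎
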